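# Elementary Proofs for Deterministic Matrix Completion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In *matrix completion* one estimates a real matrix after reading a few of its entries. Heiman, Schechtman and Shraibman bounded the error of $\gamma_2$ minimization when these entries are chosen deterministically. They used an expander for the uniform distribution and a spectral sparsifier for a general distribution. We prove both theorems from basic linear algebra. The expander theorem becomes a single calculation, with the best possible constant. For a general distribution no sparsification theorem is needed: a greedy rule with one threshold picks the sample, and its analysis compares a determinant with a trace. A separate example shows that a strengthening conjectured by the same authors is false as stated.

**Keywords:** matrix completion; expander graphs; factorization norms; greedy algorithms; determinants

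## 1. INTRODUCTION

Suppose that we may read a small set $S$ of entries of an unknown real $n\times n$ matrix $Y=(y_{ij})$, and must then estimate the others. This is possible only if $Y$ is simple in some sense. Here simplicity is measured by $\gamma_2(Y)$, the least $\gamma$ for which there are Euclidean vectors $u_1,\dots,u_n,v_1,\dots,v_n$ with

$$y_{ij}=\langle u_i,v_j\rangle,\qquad \|u_i\|^2\le\gamma,\qquad \|v_j\|^2\le\gamma\qquad\text{for all } i,j.$$

The algorithm under study returns a *minimal completion of $Y$ from $S$*: a matrix $X$ that minimizes $\gamma_2$ among all matrices equal to $Y$ on $S$. Ties may be broken arbitrarily.

Error bounds for a random set $S$ were given in Refs. [14, 15]. Heiman, Schechtman and Shraibman [10, Theorem 2] showed that the edges of a $d$-regular graph with second eigenvalue bound $\lambda$ guarantee mean squared error at most $c\,\gamma_2(Y)^2\lambda/d$. We prove their theorem in a slightly stronger form.

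**Theorem 1.** *Suppose that $G$ is a $d$-regular graph on $[n]$ with second eigenvalue bound $\lambda$. If $Y$ is a real $n\times n$ matrix and $X$ is a minimal completion of $Y$ from the edges of $G$, then*

$$\frac1{n^2}\sum_{i,j}(x_{ij}-y_{ij})^2\le 4\gamma_2(Y)^2\,\frac{\lambda}{d+\lambda}.$$

The proof in Ref. [10] combines the expander mixing lemma, a decomposition into rank one sign matrices, Grothendieck's inequality, and the submultiplicativity of $\gamma_2$ under entrywise products. It gives $c=8K_G$, where $K_G$ is Grothendieck's constant. The same plan is followed in Ref. [5], which halves the constant, and in Ref. [9], which treats tensors.

The shortest earlier route that we know is through the work of Lee and Shraibman [11]. They bound the squared error with respect to a distribution $P$ by $4\gamma_2(Y)^2\gamma_2^*(P-W)$, where $W$ is any matrix supported on $S$ and $\gamma_2^*$ is the dual norm. Comparing $\gamma_2^*$ with the operator norm then gives $c=4$ without Grothendieck's inequality. Our proof rests on the same mechanism, and the gain over that route is modest: one calculation replaces the dual norm, the norm comparison and the product inequality. A similar use of coordinatewise products appears in Ref. [3]. The shift from $d$ to $d+\lambda$ is borrowed from Hoffman's ratio bound (see Ref. [12]).

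Conjecture 3 of Ref. [10] asks for mean *absolute* error $O(\gamma_2(Y)\lambda/d)$ when $\lambda=O(\sqrt d)$. Section 5, on which the two main proofs do not depend, gives a counterexample.

### 1.1. Non-Uniform Distributions

Our main simplification concerns the deeper result [10, Theorem 4], where the error is weighted by an arbitrary distribution and the sample has to be found.

**Theorem 2.** *Given a probability distribution $P=(p_{ij})$ on $[n]^2$ and a number $d>1$, a deterministic algorithm finds, in $O(dn^4)$ arithmetic operations, a set $S$ of at most $dn$ entries with the following property. If $Y$ is a real $n\times n$ matrix and $X$ is a minimal completion of $Y$ from $S$, then*

$$\sum_{i,j}p_{ij}(x_{ij}-y_{ij})^2\le\frac{60\,\gamma_2(Y)^2}{\sqrt d}.$$

In Ref. [10] the sample is supplied by the sparsification theorem of Batson, Spielman and Srivastava [2], which carries most of the difficulty. Its proof moves two spectral barriers, and at each step must find an edge and a weight that suit both. Recent alternative proofs [13, 16] use repeated partial colorings. The bound of Ref. [11] evaluates a given sample, so it does not remove this step.

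Our construction (Fig. 1) has no barriers to move and no weights to choose, and it is analyzed in full in Section 4.1. For uniform $P$ it also gives the rate $1/\sqrt d$ for every $n$ without appeal to Ramanujan graphs.

Its ingredients have precedents. Rank one updates guided by an inverse matrix come from Ref. [2], and a threshold test on such inverses appears in Ref. [16]. Boutsidis, Drineas and Magdon-Ismail [4] pair a lower spectral bound with a trace bound, using a barrier. Bansal, Svensson and Trevisan [1] build additive sparsifiers by unweighted updates involving the matrices $Q_{ij}$ below, using a regret bound for online matrix optimization. The log-determinant is a familiar potential in online row sampling [7] and in online learning, where Christiano [6] bounds it by the trace as we do. We have not found the rule of Fig. 1 in earlier work.

## 2. BACKGROUND

### 2.1. Expander Graphs

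Let $A$ be the adjacency matrix of a $d$-regular graph on $[n]$, with $d\ge1$. The all-ones vector is an eigenvector of $A$ with eigenvalue $d$. The graph has *second eigenvalue bound* $\lambda$ if the eigenvalues of $A$ on the orthogonal complement of this vector lie in $[-\lambda,\lambda]$. The sample defined by its edges is $S=\{(i,j):a_{ij}\ne0\}$. We write $J$ for the all-ones matrix.

### 2.2. $\gamma_2$ and the Error Matrix

Let $X$ be a minimal completion of $Y$ from any set $S$. Throughout, $\gamma=\gamma_2(Y)$ and $Z=X-Y$, so $Z$ vanishes on $S$.

Since $Y$ is itself a completion, $\gamma_2(X)\le\gamma$. Write $x_{ij}=\langle u_i',v_j'\rangle$ and $y_{ij}=\langle u_i'',v_j''\rangle$, with all squared lengths at most $\gamma$. The concatenated vectors $u_i=(u_i',u_i'')$ and $v_j=(v_j',-v_j'')$ satisfy

$$z_{ij}=\langle u_i,v_j\rangle,\qquad \|u_i\|^2\le2\gamma,\qquad\|v_j\|^2\le2\gamma. \tag{1}$$

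### 2.3. Determinants

The following standard facts are used only for Theorem 2.

**Lemma 3.** *Let $M$ be positive definite, let $Q$ be positive semidefinite, and put $\tau=\operatorname{tr}(M^{-1}Q)$. Then $\det(M+Q)\ge(1+\tau)\det M$. If $\tau<1$, then $M-Q$ is positive definite and $\det(M-Q)\ge(1-\tau)\det M$.*

*Proof.* The matrix $C=M^{-1/2}QM^{-1/2}$ has eigenvalues $\mu_r\ge0$ with sum $\tau$, and $M\pm Q=M^{1/2}(I\pm C)M^{1/2}$. We have $\prod_r(1+\mu_r)\ge1+\tau$. If $\tau<1$, then every $\mu_r<1$ and $\prod_r(1-\mu_r)\ge1-\tau$. ∎

We also use $\ln x\le x-1$ for $x>0$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$.

## 3. PROOF OF THEOREM 1

Take the vectors of Eq. (1). For each ordered pair $k,l$ of their coordinates, define $f^{kl},g^{kl}\in\mathbb R^n$ by $f^{kl}_i=u_{ik}u_{il}$ and $g^{kl}_j=v_{jk}v_{jl}$. Expanding the squares gives

$$\sum_{k,l}f_i^{kl}g_j^{kl}=z_{ij}^2,\qquad \sum_{k,l}(f_i^{kl})^2=\|u_i\|^4\le4\gamma^2,\qquad \sum_{k,l}(g_j^{kl})^2=\|v_j\|^4\le4\gamma^2. \tag{2}$$

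Let $B=\frac{d+\lambda}{n}J-A$. This symmetric matrix multiplies the all-ones vector by $\lambda$ and acts as $-A$ on its orthogonal complement, so its operator norm is $\lambda$. Its entries outside $S$ equal $(d+\lambda)/n$, while $Z$ vanishes on $S$. Hence

$$\frac{d+\lambda}{n}\sum_{i,j}z_{ij}^2=\sum_{i,j}b_{ij}z_{ij}^2=\sum_{k,l}\langle f^{kl},Bg^{kl}\rangle\le\frac\lambda2\sum_{k,l}\left(\|f^{kl}\|^2+\|g^{kl}\|^2\right)\le4\lambda n\gamma^2 .$$

Dividing by $n(d+\lambda)$ proves the theorem. ∎

**Remark 4.** *The constant 4 cannot be lowered.* Take the complete graph on $n\ge2$ vertices, so that $d=n-1$ and $\lambda=1$. Obtain $Y$ from the identity matrix by setting $y_{12}=y_{21}=1$, and let $X=Y-2I$. Both $Y$ and $-X$ are Gram matrices of unit vectors, and the observed entry $y_{12}=1$ forces $\gamma_2\ge1$ for every completion. So $\gamma_2(Y)=1$ and $X$ is a minimal completion. Both sides in Theorem 1 equal $4/n$.

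## 4. PROOF OF THEOREM 2

Section 3 used two properties of $B$. Outside $S$ it is proportional to the distribution, and $\langle f,Bg\rangle$ is bounded by a weighted sum of the squares $f_i^2$ and $g_j^2$. By Eq. (2), only the *total* of these weights matters. The following statement therefore suffices.

**Theorem 5.** *Given a probability distribution $P$ on $[n]^2$ and an integer $m\ge3$, one can find, in $O(m^2n^4)$ arithmetic operations, a set $S$ of at most $m^2n$ entries, an integer $t$, and a positive definite matrix*

$$M=\begin{pmatrix}D&-B\\-B^{T}&D'\end{pmatrix}$$

*such that $D$ and $D'$ are diagonal $n\times n$ matrices, $b_{ij}=tp_{ij}$ for $(i,j)\notin S$, and*

$$\operatorname{tr}M\le12mn,\qquad 2t\ge m(m-2)n .$$

### 4.1. Choosing the Sample

Let $e_1,\dots,e_{2n}$ be the standard basis of $\mathbb R^{2n}$, and put

$$Q_{ij}=(e_i+e_{n+j})(e_i+e_{n+j})^{T},\qquad Q=\sum_{i,j}p_{ij}Q_{ij}.$$

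All of these matrices are positive semidefinite and have trace 2.

> Start with $S=\emptyset$ and $M=4mI_{2n}$. Repeat $m^2n$ times:
>
> 1. If $\operatorname{tr}(M^{-1}Q_{ij})\ge1/m$ for some pair $(i,j)$, take the first such pair, put it in $S$, and add $Q_{ij}$ to $M$.
> 2. Otherwise, subtract $Q$ from $M$.

**Fig. 1.** The greedy rule. A pair may be chosen more than once.

The idea is that additions cannot greatly outnumber subtractions, since the determinant would then exceed what the trace allows.

*Proof of Theorem 5.* Whenever $Q$ is subtracted, $\operatorname{tr}(M^{-1}Q)$ is an average of numbers smaller than $1/m$. By Lemma 3, therefore, $M$ stays positive definite. Each addition multiplies its determinant by at least $1+1/m$, and each subtraction by at least $1-1/m$.

Suppose that there are $s$ additions and $t$ subtractions, so that $|S|\le s+t=m^2n$. The matrix $M/(4m)$ starts as the identity, so at the end

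$$\ln\det\frac M{4m}\ \ge\ s\ln\Big(1+\frac1m\Big)+t\ln\Big(1-\frac1m\Big)\ \ge\ \frac{s-t}{m}-\frac{s+t}{m^2}\ =\ \frac{s-t}m-n .$$

On the other hand $\operatorname{tr}M=8mn+2(s-t)$. Applying $\ln x\le x-1$ to each eigenvalue gives

$$\ln\det\frac M{4m}\ \le\ \frac{\operatorname{tr}M}{4m}-2n\ =\ \frac{s-t}{2m}.$$

Together these bounds say that $s-t\le2mn$. It follows that $\operatorname{tr}M\le12mn$ and $2t=m^2n-(s-t)\ge m(m-2)n$.

The two diagonal blocks of $M$ are diagonal matrices, because this is true of every $Q_{ij}$. The upper right block is $A-tP$, where $a_{ij}$ now counts how often $(i,j)$ was chosen. Thus $B=tP-A$ agrees with $tP$ outside $S$.

Finally, each round takes one matrix inversion and at most $n^2$ tests, each involving four entries of $M^{-1}$. This is $O(n^3)$ operations per round. ∎

We now deduce Theorem 2. If $\sqrt d<15$, take $S=\emptyset$. Then Eq. (1) already gives $z_{ij}^2\le4\gamma^2\le60\gamma^2/\sqrt d$.

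Otherwise apply Theorem 5 with $m=\lfloor\sqrt d\rfloor$, so that $|S|\le dn$. Since $M$ is positive definite, its diagonal entries are positive, and

$$2\langle f,Bg\rangle\le\langle f,Df\rangle+\langle g,D'g\rangle\qquad\text{for all } f,g\in\mathbb R^n .$$

Sum this inequality over the pairs $f^{kl},g^{kl}$ of Eq. (2). As $Z$ vanishes on $S$, we obtain

$$2t\sum_{i,j}p_{ij}z_{ij}^2=2\sum_{i,j}b_{ij}z_{ij}^2\le4\gamma^2\operatorname{tr}M\le48mn\gamma^2 .$$

The error is therefore at most $48\gamma^2/(m-2)$. This is at most $60\gamma^2/\sqrt d$, because $m-2\ge\sqrt d-3\ge\frac45\sqrt d$. ∎

**Remark 6.** The proof is unchanged if Fig. 1 tests only pairs with $p_{ij}>0$, so $S$ can be kept inside the support of $P$. Every entry of $M$ is at all times an integer combination of $1$ and the $p_{ij}$, with coefficients of size $O(dn)$. For rational $P$ the construction thus runs in polynomial time in the bit model as well. (If $d\ge n$, one simply reads all of $Y$.)

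## 5. THE MEAN ABSOLUTE ERROR

By the Cauchy–Schwarz inequality, Theorem 1 bounds the mean absolute error by $2\gamma_2(Y)\sqrt{\lambda/d}$. The square root cannot be removed, even when $\lambda\le\sqrt d$.

**Theorem 7.** *Let $q=2^r$ with $r\ge3$ odd. There is a graph with $n=q^2$ vertices, degree $d=q(q-1)/2$ and second eigenvalue bound $\lambda=q/2$, and a matrix $Y$ with $\gamma_2(Y)=1$, such that the unique minimal completion $X$ of $Y$ from the edges satisfies*

$$\frac1{n^2}\sum_{i,j}|x_{ij}-y_{ij}|\ge\frac1{2\sqrt q}.$$

Since $\lambda/d=1/(q-1)$, this disproves Conjecture 3 of Ref. [10] as stated. The graphs are dense, so the example does not address a version restricted to $n\gg d$. The vectors used below, and the evaluation of their inner products, are those of Gold's sequences [8].

*Proof.* Let $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. Then $\chi(a^2)=\chi(a)$. Since $r$ is odd, $\chi(1)=-1$ and cubing permutes $\mathbb F_q$.

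Join two points of $\mathbb F_q^2$ if their sum is $(\alpha^3,\alpha\beta)$ with $\alpha\ne0$ and $\chi(\beta)=1$. This Cayley graph has degree $d$. Its eigenvalues, indexed by $(a,b)\in\mathbb F_q^2$, are

$$\sum_{\alpha\ne0}\chi(a\alpha^3)\sum_{\beta:\,\chi(\beta)=1}\chi(b\alpha\beta).$$

The inner sum is $q/2$ if $b\alpha\in\{0,1\}$, and is zero otherwise. So the eigenvalue is $\pm q/2$ if $b\neq0$, and is $-q/2$ if $b=0\ne a$.

Let $Y$ be the Gram matrix of the unit vectors $q^{-1/2}\big(\chi(a\xi^3+b\xi)\big)_{\xi\in\mathbb F_q}$, indexed by $(a,b)\in\mathbb F_q^2$. Then $\gamma_2(Y)=1$. For two points with sum $(\alpha^3,\alpha\beta)$, where $\alpha\ne0$, rescaling $\xi$ shows that the entry of $Y$ is $y=q^{-1}\sum_\xi\chi(\xi^3+\beta\xi)$. Square this sum, writing the second variable as $\xi+\eta$:

$$y^2=\frac1{q^2}\sum_\eta\chi(\eta^3+\beta\eta)\sum_\xi\chi\big(\xi^2(\eta+\eta^4)\big)=\frac{1-\chi(\beta)}q .$$

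The last equality holds because only $\eta=0$ and $\eta=1$ contribute.

Thus $Y$ vanishes on the edges, which forces $X=0$. Every row of $Y$ also has $d$ entries of absolute value $\sqrt{2/q}$, corresponding to $\chi(\beta)=-1$. The mean absolute error is at least $(d/n)\sqrt{2/q}\ge1/(2\sqrt q)$. ∎
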